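# How Much Can One Expert Corrupt a Decentralized Diffusion Model? Sharp Total Variation Bounds under Exact Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model trains one expert on each cluster of the data, and a router draws an expert at every denoising step. Existing total variation (TV) analyses charge for the largest expert error or, through Girsanov's theorem, for the root mean square error. We determine the correct charge for an exact router in the fine-grid limit.

Let cluster $l$ have share $w_l$, and let its expert have time-integrated $L^2$ error $\varepsilon_l$ on its own data, with $\varepsilon_1\ge\dots\ge\varepsilon_L$. If $\bar\varepsilon=\sum_l w_l\varepsilon_l\le1$, the worst-case TV error is, up to universal constants,

$$\sum_l w_l\varepsilon_l\sqrt{\log\frac{e}{\max(w_1+\dots+w_l,\ \bar\varepsilon)}}.$$

The lower bound holds already for the uniform distribution on an interval. The upper bound extends to every grid with explicit remainders. For small errors we find the exact leading constant, which is determined by the exit time of Brownian motion from an interval. We also find the sharp order when errors are measured on the pooled data. For $L$ equal clusters it contains a factor $\sqrt L$ that is absent from the existing theorem.

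## 1 Introduction

Decentralized diffusion probabilistic models (DPMs) let several institutions train denoisers separately and combine them at sampling time (McAllister et al., 2025). The paper *Convergence Theory of Decentralized Diffusion Models via Pseudo-Non-Markov Analysis*, cited below as [PNM], analyzes the DDPM sampler that redraws the expert at each step. Its Theorem 5.2 bounds the TV error by four terms. The expert term is $C_2\max_l\varepsilon_{yl}$, where $\varepsilon_{yl}$ is the error of expert $l$.

A maximum is a severe charge when institutions differ in size, because a very small institution with a poor network voids the guarantee. One might hope that an institution with share $w$ can spoil only a fraction $w$ of the samples. This is true if one expert is drawn at the start and kept (Algorithm 4 of [PNM]). With rerouting, however, a small expert has a chance to act on each sample at each step. We ask exactly how far the maximum can be lowered.

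For a single network, Girsanov's theorem and Pinsker's inequality bound the TV error by the $L^2$ score error (Chen et al., 2023; Benton et al., 2024). Li & Yan (2025) sharpen the discretization term, and Chen et al. (2026) determine the trade-off between score error and the number of queries. For several experts, the Girsanov argument gives the share-weighted root mean square error (Lemma 2.1). In the decentralized setting, Tang et al. (2026) prove Wasserstein convergence of ODE samplers, and Villagra et al. (2026) relate sample quality to the alignment between experts and data. We know of no earlier sharp bound in terms of the individual shares and errors.

Table 1: The expert term in the fine-grid limit with an exact router, up to constants. The errors $\varepsilon_l$ are measured on each expert's own data and $\eta_l$ on the pooled data. The last column has one inaccurate expert of share $w$, with $w\varepsilon\le1$ and $w\eta\le1$.

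| Analysis | General bound | One inaccurate expert |
|---|---|---|
| [PNM], pooled errors, as stated | $\max_l\eta_l$ | $\eta$ |
| **Theorem 5.3**, pooled errors, sharp | $\min\{1,\sum_l\min(\sqrt{w_l}\,\eta_l,(w_l\eta_l)^{2/3})\}$ | $\min(\sqrt w\,\eta,(w\eta)^{2/3})$ |
| Girsanov, own-data errors | $(\sum_lw_l\varepsilon_l^2)^{1/2}$ | $\sqrt w\,\varepsilon$ |
| **Theorem 3.3**, own-data errors, sharp | Eq. (4) | $w\varepsilon\sqrt{\log\frac{e}{w\max(1,\varepsilon)}}$ |

**Our contributions.** All results assume an exact router.

- In Theorem 3.3, we determine the fine-grid worst case up to universal constants for all shares and all own-data errors. It can be polynomially smaller than the Girsanov bound. It can also exceed the error of the fixed-expert sampler by an unbounded factor.
- In Theorem 5.1, we identify this worst case within an additive $\sum_lw_l\varepsilon_l^2$. For one expert with fixed error $\varepsilon$ and share $w\to0$, it equals $(\sqrt2/\pi+o(1))\,w\varepsilon\sqrt{\log(1/w)}$.
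- In Theorem 5.3, we find the sharp fine-grid order under the error assumption of [PNM]. It follows that $C_2$ cannot depend on $t_{\min}$ alone.
- In Proposition 5.4, we show that large single-step errors change the answer. On fine grids, one expert needs error of order $1/w$ to cause constant damage. On a coarse grid, order $\sqrt{\log(1/w)/w}$ can suffice.

**Organization.** Section 2 describes the sampler. Section 3 states the main theorem and Section 4 proves it. Section 5 gives the extensions. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$. The letters $c,C$ without subscripts denote positive universal constants that may change between occurrences. The quadratic variation of a continuous martingale $g$ is $\langle g\rangle$.

### 2.1 Decentralized DPMs and transition kernels

Let $Y\in\mathbb R^d$ be a data point and $\ell\in\{1,\dots,L\}$ its cluster, with $w_l=\mathbb P(\ell=l)>0$. We use the signal-to-noise ratio $\gamma=\alpha_t^2/\sigma_t^2$ as time and rescale the state to $\alpha_tx_t/\sigma_t^2$. The exact reverse process is then

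$$X_\gamma=\gamma Y+W_\gamma,\qquad 0\le\gamma\le\Gamma,$$

where $W$ is an independent Brownian motion and $\Gamma$ corresponds to $t_{\min}$. Let $P$ be the law of this process and $p$ the law of $X_\Gamma$. The exact router and experts are

$$a_l(\gamma,x)=\mathbb P(\ell=l\mid X_\gamma=x),\qquad m_l(\gamma,x)=\mathbb E[Y\mid X_\gamma=x,\ell=l].$$

Put $m=\sum_la_lm_l$. We use two standard facts. First, $dX=m\,d\gamma+dB$ for a Brownian motion $B$ in the filtration $(\mathcal F_\gamma)$ of $X$. Second, $X_\gamma$ is sufficient for $(Y,\ell)$, so $a_l(\gamma,X_\gamma)=\mathbb P(\ell=l\mid\mathcal F_\gamma)$ is a martingale. Unmarked expectations refer to the joint law of $(Y,\ell,X)$.

Fix a grid $0=\gamma_0<\dots<\gamma_T=\Gamma$ with steps $\delta_k=\gamma_{k+1}-\gamma_k$. Write the learned experts as $m_l+u_l$. In these coordinates, Algorithm 3 of [PNM] starts at $x_0=0$ and iterates

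$$l_k\sim a(\gamma_k,x_k),\qquad x_{k+1}=x_k+\delta_k(m_{l_k}+u_{l_k})(\gamma_k,x_k)+\sqrt{\delta_k}\,\xi_k, \tag{1}$$

with independent standard Gaussian vectors $\xi_k$. Starting at $\gamma_0=0$ removes the forward error. Let $Q_u$ be the law of the chain and $q_u$ the law of $x_T$. Thus $q_0$ is the output with exact experts.

Set $e_k=\mathbb E|Y-m_\ell(\gamma_k,X_{\gamma_k})|^2$ and $\mathcal D=\frac12\sum_k\delta_k(e_k-e_{k+1})$. The usual Girsanov argument gives the following baseline, in which $P$ is restricted to the grid.

**Lemma 2.1.** *If $\mathbb E|Y|^2<\infty$, then* $\mathrm{KL}(P\,\|\,Q_u)\le\mathcal D+\frac12\sum_k\delta_k\,\mathbb E|u_\ell(\gamma_k,X_{\gamma_k})|^2$.

### 2.2 The fine-grid limit

Call an instance *regular* if $Y$ is bounded, $\ell$ is a function of $Y$, and each $u_l$ is bounded and jointly continuous except at finitely many values of $\gamma$. For such an instance define

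$$v=\sum_la_lu_l,\qquad Z_\gamma=\exp\Big(\int_0^\gamma v\cdot dB-\tfrac12\int_0^\gamma|v|^2\Big),\qquad dQ=Z_\Gamma\,dP. \tag{2}$$

Under $Q$, the process has drift $m+v$. Let $q$ be its law at time $\Gamma$.

**Lemma 2.2.** *For a regular instance, $\mathrm{TV}(q_u,q)\to0$ as $\max_k\delta_k\to0$.*

Our lower bounds use the following identity. Let $g(\gamma,x)=\mathbb E[g_*(Y)\mid X_\gamma=x]$ with $0\le g_*\le1$. Then $g$ is smooth, $\nabla g=\mathrm{Cov}(g_*(Y),Y\mid X_\gamma=x)$ is bounded, and $g(\gamma,X_\gamma)$ is a $P$-martingale. Itô's formula under $Q$ gives

$$\mathrm{TV}(p,q)\ \ge\ \mathbb E_Q\,g(\Gamma,X_\Gamma)-g(0,0)=\mathbb E_Q\int_0^\Gamma v\cdot\nabla g\,d\gamma. \tag{3}$$

## 3 Sharp Dependence on the Expert Errors

### 3.1 Assumptions

**Assumption 3.1.** *The data satisfy $\mathbb E|Y|^2<\infty$, and the router is exact.*

**Assumption 3.2.** *For every $l$,* $\ \sum_k\delta_k\,\mathbb E\big[|u_l(\gamma_k,X_{\gamma_k})|^2\,\big|\,\ell=l\big]\le\varepsilon_l^2$.

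The left side is the excess denoising loss of institution $l$ on its own data, with the variational weighting of noise levels (Kingma et al., 2021).

Order the clusters so that $\varepsilon_1\ge\dots\ge\varepsilon_L$. Put $s_l=w_1+\dots+w_l$ and $\bar\varepsilon=\sum_lw_l\varepsilon_l$. When $\bar\varepsilon\le1$, define

$$n_l=\log\frac e{\max(s_l,\bar\varepsilon)},\qquad \Psi(w,\varepsilon)=\sum_lw_l\varepsilon_l\sqrt{n_l}. \tag{4}$$

When $\bar\varepsilon>1$, set $\Psi=1$. Since $x\log(e/x)\le1$ on $[0,1]$ and $\sum_lw_l\log(e/s_l)\le2$, we have

$$\Psi\le\sqrt{\bar\varepsilon},\qquad \Psi\le\Big(2\sum_lw_l\varepsilon_l^2\Big)^{1/2}. \tag{5}$$

### 3.2 Main results

Let $\mathcal E(w,\varepsilon)$ be the supremum of $\mathrm{TV}(p,q)$ over regular instances, in any dimension, that have shares $w$ and satisfy $\int_0^\Gamma\mathbb E[|u_l|^2\mid\ell=l]\,d\gamma\le\varepsilon_l^2$. The rescaling $(Y,\gamma,u)\mapsto(rY,\gamma/r^2,ru)$ shows that $\mathcal E$ does not depend on $\Gamma$.

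For a finite grid we need two remainders, with functions evaluated at $(\gamma_k,X_{\gamma_k})$:

$$\mathcal K=\sum_k\mathbb P(\delta_k|u_\ell|^2>1),\qquad \mathcal R=\mathcal D+\sum_k\mathbb P(\delta_k|m_\ell-m|^2>1).$$

The first counts steps at which an expert's error moves the state by more than one noise standard deviation. The second does not depend on the learned experts.

**Theorem 3.3 (Main Theorem).**

*(a) Under Assumptions 3.1 and 3.2, on every grid,*

$$\mathrm{TV}(q_0,q_u)\le C\big(\Psi(w,\varepsilon)+\mathcal K+\mathcal R\big).$$

*(b) For all shares and errors,*

$$c\,\Psi(w,\varepsilon)\le\mathcal E(w,\varepsilon)\le C\,\Psi(w,\varepsilon).$$

*For $\bar\varepsilon>0$, the lower bound holds with $Y$ uniform on $[-1,1]$, any $\Gamma\ge e/\min(1,\bar\varepsilon)$, and errors $u_l$ that do not depend on $x$.*

**Lemma 3.4.** *We have $\mathcal K\le\sum_lw_l\varepsilon_l^2$. For a regular instance, $\mathcal K+\mathcal R\to0$ with the mesh. If $\delta_k=\theta\gamma_k$ for $k\ge1$ and $\theta\le1/(16d)$, then*

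$$\mathcal R\le C\Big(\gamma_1\mathbb E|Y|^2+\theta d\log\frac{e\Gamma}{\gamma_1}\Big).$$

On such grids, with $\gamma_1$ small, $\mathcal R$ is of order $d/T$ up to logarithms. To compare $q_u$ with $p$, one adds $\mathrm{TV}(p,q_0)\le\sqrt{\mathcal D/2}$. This last distance is the discretization error studied in [PNM]. None of our proofs relies on the bounds of that paper.

**Rerouting versus a fixed expert.** Suppose the expert is drawn once and kept. Girsanov's theorem within each cluster bounds the fine-grid error by $\sum_lw_l\min(1,\varepsilon_l/2)$. With rerouting, one expert with error $1$ can cause error of order $w\sqrt{\log(e/w)}$. With error $1/w$ it can cause constant error, however small its share.

**A long tail of institutions.** Suppose the shares are proportional to $i^{-s}$ for $i=1,\dots,L$, with $s>2$, and $\varepsilon_l^2=A/w_l$, as for a parametric learning rate. The largest error has order $\sqrt A\,L^{s/2}$, and the Girsanov bound has order $\sqrt{AL}$. In contrast, $\Psi\le\sqrt A\sum_l\sqrt{w_l\log(e/w_l)}=O_s(\sqrt A)$, uniformly in $L$.

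## 4 Proof of the Main Theorem via the Router Martingale

Define the path functional

$$V=\sum_k\delta_k\Big(\sum_la_l|u_l|\Big)^2(\gamma_k,X_{\gamma_k}).$$

Pinsker's inequality leads to $\sqrt{\mathbb EV}$, which can be dominated by the rare paths on which a small cluster has a large posterior. We keep the square root inside the expectation.

**Proposition 4.1.** *Under Assumption 3.1,* $\mathrm{TV}(q_0,q_u)\le C\big(\mathbb E\min(1,\sqrt V)+\mathcal K+\mathcal R\big)$.

The proof is in Appendix A.2.

### 4.1 The upper bound via a maximal inequality

The next lemma is a weighted form of Doob's $L\log L$ argument.

**Lemma 4.2.** *Under Assumption 3.2,* $\mathbb E\min(1,\sqrt V)\le3\Psi$.

*Proof.* We may assume $0<\bar\varepsilon\le1$. Put $c_l=\varepsilon_l/\sqrt{n_l}$ and

$$M_k=\sum_lc_la_l=\mathbb E[c_\ell\mid\mathcal F_{\gamma_k}],\qquad M^*=\max_kM_k.$$

Clusters with $\varepsilon_l=0$ contribute nothing to $V$ almost surely. By Cauchy–Schwarz, $V\le M^*U$, where

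$$U=\sum_k\delta_k\sum_{l:\,\varepsilon_l>0}\frac{a_l|u_l|^2}{c_l},\qquad \mathbb EU\le\sum_{l:\,\varepsilon_l>0}\frac{w_l\varepsilon_l^2}{c_l}=\Psi.$$

Hence $\min(1,\sqrt V)\le\min(1,M^*)+U$.

Let $S=\log^+(\min(1,M^*)/\bar\varepsilon)$. Doob's inequality states that $\lambda\mathbb P(M^*\ge\lambda)\le\mathbb E[c_\ell;M^*\ge\lambda]$. Dividing by $\lambda$ and integrating over $[\bar\varepsilon,1]$ gives

$$\mathbb E\min(1,M^*)\le\bar\varepsilon+\mathbb E[c_\ell S].$$

Since $\mathbb Ec_\ell\le\bar\varepsilon$, the same inequality gives $\mathbb P(S>t)\le e^{-t}$. Also $S\le\log(1/\bar\varepsilon)$. Therefore

$$\mathbb E[S;\ell\le j]\le\int_0^{\log(1/\bar\varepsilon)}\min(s_j,e^{-t})\,dt\le s_jn_j.$$

Set $\varepsilon_{L+1}=0$. The sequence $n_l$ is nonincreasing, so

$$\mathbb E[c_\ell S]\le\sum_j(\varepsilon_j-\varepsilon_{j+1})\frac{\mathbb E[S;\ell\le j]}{\sqrt{n_j}}\le\sum_j(\varepsilon_j-\varepsilon_{j+1})\sum_{l\le j}w_l\sqrt{n_l}=\Psi.$$

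Finally, $\bar\varepsilon\le\Psi$. ∎

Proposition 4.1 and Lemma 4.2 prove part (a).

For a regular instance, the sums in Assumption 3.2 converge to the corresponding integrals. Apply part (a) with the bounds $\varepsilon_l+\zeta$, where $\zeta>0$. Let the mesh tend to zero, using Lemmas 2.2 and 3.4, and then let $\zeta\to0$. This proves $\mathcal E\le C\Psi$.

### 4.2 The lower bound via nested clusters

We place the worst experts closest to the origin. They can then push mass across the origin at many noise scales.

If $\bar\varepsilon>1$, replace $\varepsilon$ by $\varepsilon/\bar\varepsilon$, which leaves $\Psi=1$. So assume $0<\bar\varepsilon\le1$. Let $Y$ be uniform on $[-1,1]$, with $\ell=l$ when $s_{l-1}<|Y|\le s_l$ and $s_0=0$. For a small universal $\kappa\in(0,1)$, set

$$u_l(\gamma,x)=\frac{\kappa\,\varepsilon_l}{\sqrt{n_l\gamma}}\ \mathbf 1\{1\le\gamma\le e^{n_l}\}.$$

Then $\int_0^\Gamma u_l^2\,d\gamma=\kappa^2\varepsilon_l^2$. We apply (3) with $g_*=\mathbf 1_{(0,\infty)}$. Both $v$ and $\partial_xg$ are nonnegative everywhere.

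Fix $1\le\gamma\le e/\bar\varepsilon$ and $|x|\le\sqrt\gamma$. The posterior $\omega$ of $Y$ is $\mathcal N(x/\gamma,1/\gamma)$ conditioned on $[-1,1]$. Its density is at least $c\sqrt\gamma$ on $\{|y|\le\min(1,e/\sqrt\gamma)\}$. If $\gamma\le e^{n_l}$, this set contains cluster $l$, because $s_l\le e/\gamma$. Consequently,

$$a_l(\gamma,x)\ge cw_l\sqrt\gamma\quad\text{if }\gamma\le e^{n_l},\qquad \partial_xg=\iint_{y>0\ge y'}(y-y')\,d\omega(y)\,d\omega(y')\ge\frac c{\sqrt\gamma}. \tag{6}$$

It remains to show that the perturbed process visits these states. Under $P$,

$$P(|X_\gamma|\le\sqrt\gamma)\ge\mathbb P\Big(|Y|\le\frac1{2\sqrt\gamma}\Big)\,\mathbb P\Big(|W_\gamma|\le\frac{\sqrt\gamma}2\Big)\ge\frac1{6\sqrt\gamma}.$$

Apply the upper bound already proved, with horizon $\gamma$ and errors $\kappa\varepsilon$. By (5), the laws of $X_\gamma$ under $P$ and $Q$ differ in TV by at most $C\sqrt{\kappa\bar\varepsilon}\le C\sqrt{e\kappa/\gamma}$. For small enough $\kappa$, therefore, $Q(|X_\gamma|\le\sqrt\gamma)\ge1/(12\sqrt\gamma)$.

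Substituting this and (6) into (3) yields

$$\mathrm{TV}(p,q)\ge c\kappa\sum_l\frac{w_l\varepsilon_l}{\sqrt{n_l}}\int_1^{e^{n_l}}\frac{d\gamma}\gamma=c\kappa\,\Psi.$$

This completes the proof of Theorem 3.3. ∎

## 5 Extensions

Proofs for this section are in Appendix B.

### 5.1 The exact leading constant

Let $\tau$ be the exit time from $(-\frac12,\frac12)$ of a standard Brownian motion started at $0$. Define

$$\Theta(w,\varepsilon)=\sup\ \sum_lw_l\varepsilon_l\sqrt{\mathbb E[\tau\mid\ell=l]},$$

where the supremum is over all couplings of $\tau$ with a label $\ell$ of law $w$.

**Theorem 5.1.** *For all shares and errors,*

$$\Theta(w,\varepsilon)-\sum_lw_l\varepsilon_l^2\ \le\ \mathcal E(w,\varepsilon)\ \le\ \Theta(w,\varepsilon)+\frac12\sum_lw_l\varepsilon_l^2.$$

Since $\mathbb E\tau=1/4$, the independent coupling gives $\Theta\ge\bar\varepsilon/2$. Hence $\mathcal E/\Theta\to1$ as $\max_l\varepsilon_l\to0$, uniformly in $L$ and $w$. If all errors equal $\varepsilon$, then $\Theta=\varepsilon/2$, which is the constant in Pinsker's inequality.

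If only one expert is inaccurate, the best coupling assigns its label to the largest values of $\tau$. The classical tail $\mathbb P(\tau>t)\sim\frac4\pi e^{-\pi^2t/2}$ then gives

$$\mathcal E=\Big(\frac{\sqrt2}\pi+o(1)\Big)\,w\varepsilon\sqrt{\log(1/w)}\qquad\text{as }w\to0\text{ with }\varepsilon=o\big(\sqrt{\log(1/w)}\big).$$

### 5.2 Errors measured on the pooled data

**Assumption 5.2.** *For every $l$ and $\gamma$,* $\ \mathbb E|u_l(\gamma,X_\gamma)|^2\le\eta_l^2/\Gamma$.

This is the expert error condition in Assumption 5.1 of [PNM], with $\eta_l=\sqrt\Gamma\,\varepsilon_{yl}$. Define

$$f_l=\min\big(\sqrt{w_l}\,\eta_l,\ (w_l\eta_l)^{2/3}\big),\qquad \Phi(w,\eta)=\min\Big(1,\sum_lf_l\Big).$$

**Theorem 5.3.** *Under Assumptions 3.1 and 5.2, $\mathrm{TV}(q_0,q_u)\le C(\Phi+\mathcal K+\mathcal R)$ on every grid. Conversely, for all $w,\eta,\Gamma$, some regular instance in dimension two satisfies Assumption 5.2 and has $\mathrm{TV}(p,q)\ge\Phi/12$.*

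For equal shares and $\varepsilon_{yl}=\varepsilon_y$, we get $\Phi=\min(1,\sqrt{L\Gamma}\,\varepsilon_y)$. With an exact router and vanishing mesh, the other three terms in Theorem 5.2 of [PNM] disappear. Its constant $C_2$ must therefore be at least of order $\sqrt L$ in the worst case.

### 5.3 Large single-step errors

The term $\mathcal K$ cannot be removed from Theorem 3.3(a).

**Proposition 5.4.** *For every sufficiently small $w$, there are a one-dimensional instance and a grid with $q_0=p$ and the following properties. One expert has share $w$ and own-data error $\varepsilon^2\le C\log(1/w)/w$, and all other experts are exact. Moreover, $\mathrm{TV}(p,q_u)\ge0.99$, while $\Psi+\mathcal R\to0$ as $w\to0$.*

In this example $\mathcal D=0$, so Lemma 2.1 shows that $\varepsilon^2\ge c/w$ is necessary. The example is thus optimal up to its logarithm.

## 6 Conclusion

With an exact router and a fine grid, the worst-case effect of own-data errors has order $\Psi$, and that of pooled errors has order $\Phi$. These are the limits to which the expert term of a decentralized convergence theorem can be improved. We have not determined whether the logarithm in Proposition 5.4 is necessary, and we have not studied the interaction between expert errors and router errors.

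# Appendix

## A Detailed Derivations

### A.1 Proofs of Lemmas 2.1, 2.2 and 3.4

*Proof of Lemma 2.1.* The true kernel and the kernel in (1) are mixtures with the same weights $a_l$. Use the chain rule, joint convexity of KL, and Girsanov's bound within each cluster. Step $k$ contributes at most

$$\frac12\int_{\gamma_k}^{\gamma_{k+1}}\mathbb E\big|m_\ell(\gamma,X_\gamma)-(m_\ell+u_\ell)(\gamma_k,X_{\gamma_k})\big|^2d\gamma.$$

Given $\ell$, the posterior mean is a martingale. The cross term therefore vanishes, and the squared martingale increment has mean at most $e_k-e_{k+1}$. ∎

*Proof of Lemma 2.2.* Let $Q^E$ be the Euler chain with drift $b=m+v$. After centering and scaling, the kernel in (1) is the law of $z+\xi$, where $z=\sqrt{\delta_k}(m_l+u_l-b)$ and $l\sim a$. This $z$ is centered, and $|z|^2=O(\delta_k)$ uniformly in the state.

With $z'$ an independent copy, the $\chi^2$ divergence of this kernel from the Euler kernel is $\mathbb Ee^{z\cdot z'}-1=O(\delta_k^2)$. Hence $\mathrm{KL}(Q_u\|Q^E)\to0$. On the grid, Girsanov's theorem also gives

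$$\mathrm{KL}(Q\|Q^E)\le\frac12\sum_k\int_{\gamma_k}^{\gamma_{k+1}}\mathbb E_Q|b(\gamma,X_\gamma)-b(\gamma_k,X_{\gamma_k})|^2d\gamma,$$

which tends to zero by bounded convergence. Pinsker's inequality finishes the proof. ∎

*Proof of Lemma 3.4.* The bound on $\mathcal K$ is Markov's inequality. For a regular instance, both probability sums vanish on fine grids, and $\mathcal D\le\frac12\max_k\delta_k\,\mathbb E|Y|^2$.

For the geometric grid, step $0$ contributes at most $\frac32\gamma_1\mathbb E|Y|^2$ to $\mathcal R$. Since $e_k\le d/\gamma_k$, summation by parts gives

$$\sum_{k\ge1}\gamma_k(e_k-e_{k+1})\le d\log(e\Gamma/\gamma_1).$$

This bounds the rest of $\mathcal D$. Next, with $G=W_\gamma/\sqrt\gamma$,

$$\sqrt\gamma\,(m_\ell-m)=\mathbb E[G\mid X_\gamma]-\mathbb E[G\mid X_\gamma,\ell].$$

Jensen's inequality gives $\mathbb Ee^{\gamma|m_\ell-m|^2/16}\le\mathbb Ee^{|G|^2/4}=2^{d/2}$. Each remaining probability is thus at most $2^{d/2}e^{-1/(16\theta)}\le e^{-1/(32\theta)}\le C\theta^2$. There are at most $2\theta^{-1}\log(\Gamma/\gamma_1)$ of them. ∎

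### A.2 Proof of Proposition 4.1

The first lemma is a Hellinger-process bound of the kind developed by Kabanov et al. (1986). We prove the form we need by the stopping argument of Lenglart (1977).

**Lemma A.1.** *Let two Markov chains $\mu,\nu$ have the same initial state and positive transition densities $\mu_k,\nu_k$. Let $h_k=\int(\sqrt{\mu_k}-\sqrt{\nu_k})^2$, evaluated at the current state, and $H=\sum_kh_k$. Then $\mathrm{TV}(\mu,\nu)\le C\,\mathbb E_\mu\min(1,\sqrt H)$.*

*Proof.* Work under $\mu$. Let $R_k$ be the square root of the likelihood ratio after $k$ steps. Given the past, $R_{k+1}/R_k-1$ has mean $-h_k/2$ and second moment $h_k$.

Fix $0<\lambda<1$. Let $\sigma$ be the first $k$ at which $R_k>2$ or $h_0+\dots+h_k>\lambda^2$, and let $\sigma=T$ if there is none before $T$. Then $H'=\sum_{k<\sigma}h_k\le\min(H,\lambda^2)$.

The process $R_{k\wedge\sigma}-1$ is a martingale with second moment at most $4\mathbb EH'$, minus an increasing process bounded by $H'$. Doob's $L^2$ inequality gives $\mathbb E\max_k|R_{k\wedge\sigma}-1|^2\le34\,\mathbb EH'$. If $H\le\lambda^2$ and $\max_k|R_{k\wedge\sigma}-1|\le\lambda$, then $\sigma=T$. Hence

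$$\mu(1-R_T>\lambda)\le\mu(H>\lambda^2)+34\lambda^{-2}\mathbb EH'\le35\,\mathbb E\min(1,H/\lambda^2).$$

Finally, $\mathrm{TV}(\mu,\nu)=\mathbb E(1-R_T^2)_+\le2\,\mathbb E(1-R_T)_+$ and $\int_0^1\min(1,H/\lambda^2)\,d\lambda\le2\min(1,\sqrt H)$. ∎

At a given step and state, write $\delta=\delta_k$. Call expert $l$ *near* if $\delta|m_l-m|^2\le1$ and $\delta|u_l|^2\le1$. Let $j_k$ be the total router weight of the other experts. Define $\tilde u_l=u_l$ if $l$ is near and $j_k\le\frac12$, and $\tilde u_l=0$ otherwise.

**Lemma A.2.** *The kernels of $Q_0$ and $Q_{\tilde u}$ satisfy $\sqrt{h_k}\le C\sqrt\delta\sum_la_l|u_l|$.*

*Proof.* We may assume $j_k\le\frac12$. Let $\phi$ be the standard Gaussian density, $b_l=\sqrt\delta(m_l-m)$ and $r_l=\sqrt\delta\,\tilde u_l$. After centering and scaling, the kernels are

$$\mu_k=\sum_la_l\phi(\cdot-b_l),\qquad \nu_k=\sum_la_l\phi(\cdot-b_l-r_l).$$

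Let $\bar b$ be the weighted mean of $b_l$ over the near experts. Their total weight is at least $\frac12$, so Jensen's inequality gives $\mu_k\ge\frac12e^{-1/2}\phi(\cdot-\bar b)$.

Put $E_z(\xi)=e^{z\cdot\xi-|z|^2/2}$. From $h_k\le\int(\nu_k-\mu_k)^2/\mu_k$ and Minkowski's inequality,

$$\sqrt{h_k}\le2\sum_{l\text{ near}}a_l\,\big\|E_{b_l-\bar b+r_l}-E_{b_l-\bar b}\big\|_{L^2(\phi)}.$$

The derivative of $z\mapsto E_z$ in direction $r$ has squared norm $e^{|z|^2}(|r|^2+(r\cdot z)^2)$. All the segments involved lie in $\{|z|\le3\}$, so each norm in the sum is at most $C|r_l|$. ∎

*Proof of Proposition 4.1.* The two lemmas give

$$\mathrm{TV}(Q_0,Q_{\tilde u})\le C\,\mathbb E_{Q_0}\min(1,\sqrt V).$$

Run $Q_u$ and $Q_{\tilde u}$ with the same randomness. They agree until an expert with $u_l\ne\tilde u_l$ is selected. At step $k$ this has conditional probability at most $2j_k$. Put $J=\sum_kj_k$, and use a union bound over the steps at which the running sum of the $j_k$ is still at most $1$. This gives

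$$\mathrm{TV}(Q_{\tilde u},Q_u)\le3\,\mathbb E_{Q_{\tilde u}}\min(1,J)\le3\,\mathbb E_{Q_0}\min(1,J)+3\,\mathrm{TV}(Q_0,Q_{\tilde u}).$$

It remains to pass from $Q_0$ to $P$. For any path functional $0\le F\le1$, the standard Hellinger change of measure gives

$$\mathbb E_{Q_0}F\le2\,\mathbb E_PF+2\int\big(\sqrt{dP}-\sqrt{dQ_0}\big)^2\le2\,\mathbb E_PF+2\mathcal D.$$

The last step uses Lemma 2.1 with $u=0$. Apply this to $\min(1,\sqrt V)$ and $\min(1,J)$, and note that $\mathbb E_PJ\le\mathcal K+\mathcal R$. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 5.1

Put $I=\int_0^\Gamma v\cdot dB$ and $V_0=\int_0^\Gamma|v|^2d\gamma$. Jensen's inequality gives $\mathbb EV_0\le\sum_lw_l\varepsilon_l^2$.

**Upper bound.** By (2),

$$\mathrm{TV}(p,q)\le\mathbb E(1-e^{I-V_0/2})_+\le\mathbb E(-I)_++\tfrac12\mathbb EV_0.$$

Let $g_\gamma=P(I<0\mid\mathcal F_\gamma)$. Bounded data make $m$ Lipschitz in $x$, so $B$ generates $(\mathcal F_\gamma)$. Thus $dg=\zeta\cdot dB$ for an adapted process $\zeta$. By the Itô isometry and Cauchy–Schwarz,

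$$\mathbb E(-I)_+=-\mathbb E\int v\cdot\zeta\le\sum_l\Big(\mathbb E\int a_l|u_l|^2\Big)^{1/2}\Big(\mathbb E\int a_l|\zeta|^2\Big)^{1/2}\le\sum_lw_l\varepsilon_l\sqrt{\mathbb E[\langle g\rangle_\Gamma\mid\ell=l]}.$$

By the Dambis–Dubins–Schwarz theorem, $\langle g\rangle_\Gamma$ is at most the exit time from $[0,1]$ of a Brownian motion started at $g_0$. That exit time is stochastically at most $\tau$. Indeed, a motion started at the center must reach distance $|g_0-\frac12|$ before it exits, and symmetry and the strong Markov property apply at that moment.

We can therefore couple $\tau$ with $(\ell,\langle g\rangle_\Gamma)$ so that $\tau\ge\langle g\rangle_\Gamma$. The last sum is then at most $\Theta$.

**Lower bound.** Fix any coupling of $(\tau,\ell)$. We construct data whose label records the quadratic variation of a posterior martingale.

*Step 1: a random walk.* Let $N=n^3$, and let $b_1,\dots,b_N$ be independent uniform signs. Let $G_j$ start at $\frac12$, take steps $b_j/(2n)$, and stop on reaching $0$ or $1$. Put $\tau_n=\sum_j(G_j-G_{j-1})^2$.

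Donsker's theorem gives $\tau_n\to\tau$ in law, and $\mathbb E\tau_n\le\frac14=\mathbb E\tau$. Under the quantile coupling, therefore, $\tau_n\to\tau$ in $L^1$. Drawing the signs conditionally on $\tau_n$ defines a joint law of $(b,\ell)$.

*Step 2: the data.* Take $\Gamma=1$ and

$$Y=(K^Nb_1,\ K^{N-1}b_2,\ \dots,\ Kb_N,\ \ell),\qquad g_\gamma=g(\gamma,X_\gamma)=\mathbb E[G_N\mid X_\gamma].$$

Set $t_0=0$, $t_N=1$, and $t_j=K^{-2(N-j)-1}$ for $0<j<N$. At such an intermediate time, coordinate $i$ has signal-to-noise ratio $K^{2(j-i)+1}$.

Let $K\to\infty$ with $n$ fixed. In Bayes' formula at time $t_j$, the coordinates $i\le j$ identify their signs. The likelihood factors of the later coordinates, including the label, tend to $1$ in probability. At time $t_N$ all signs are identified. Thus $g_{t_j}\to G_j$ in probability for every $j$, and all these variables lie in $[0,1]$.

Write $\Delta_j=g_{t_j}-g_{t_{j-1}}$. Itô's formula for second and fourth powers gives

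$$\mathbb E\Big(\langle g\rangle_1-\sum_j\Delta_j^2\Big)^2=\frac23\sum_j\mathbb E\Delta_j^4\ \longrightarrow\ \frac23\cdot\frac{\mathbb E\tau_n}{4n^2}\le\frac1{24n^2}.$$

So by taking $n$ large and then $K$ large, we make $\langle g\rangle_1$ arbitrarily close to $\tau$ in $L^1$. In particular, $\lambda_l=\mathbb E[\langle g\rangle_1\mid\ell=l]$ is arbitrarily close to $\mathbb E[\tau\mid\ell=l]>0$.

*Step 3: the errors.* Set $u_l=\varepsilon_l\lambda_l^{-1/2}\nabla g$. This instance is regular, and its own-data errors are exactly $\varepsilon_l$. By (3),

$$\mathrm{TV}(p,q)\ge\mathbb E\int Z\,v\cdot\nabla g\ \ge\ \sum_lw_l\varepsilon_l\sqrt{\lambda_l}-(\mathbb EV_0)^{1/2}\Big(\mathbb E\int(1-Z)_+^2\,d\langle g\rangle\Big)^{1/2}.$$

Let $S_\gamma=\sup_{t\le\gamma}(1-Z_t)_+^2$. Since $0\le g\le1$, we have $\mathbb E[\langle g\rangle_1-\langle g\rangle_\gamma\mid\mathcal F_\gamma]\le\frac14$. Integration by parts and Doob's inequality for the submartingale $(1-Z)_+$ give

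$$\mathbb E\int S\,d\langle g\rangle\le\tfrac14\mathbb ES_1\le\mathbb E(1-Z_1)_+^2\le2\,\mathbb E[Z_1-1-\log Z_1]=\mathbb EV_0.$$

Hence $\mathrm{TV}(p,q)\ge\sum_lw_l\varepsilon_l\sqrt{\lambda_l}-\sum_lw_l\varepsilon_l^2$. Take the limits of Step 2 and then the supremum over couplings. ∎

### B.2 Proof of Theorem 5.3

**Upper bound.** Let $a_l^*=\max_ka_l(\gamma_k,X_{\gamma_k})$ and $U_l=\sum_k\delta_k|u_l|^2$, so that $\mathbb EU_l\le\eta_l^2$. Minkowski's inequality gives $\sqrt V\le\sum_la_l^*\sqrt{U_l}$.

By Doob's inequality, $\mathbb P(a_l^*>\lambda)\le w_l/\lambda$. Thus $\mathbb E\min(a_l^*,b)^2\le2w_lb$ for $0<b\le1$, and

$$\mathbb E\min(1,a_l^*\sqrt{U_l})\le\frac{w_l}b\,\mathbf 1\{b<1\}+\sqrt{2w_lb}\ \eta_l.$$

Choose $b=1$ if $\eta_l^2\le w_l$, and $b=(w_l/\eta_l^2)^{1/3}$ otherwise. The right side is then at most $3f_l$. Sum over $l$ and apply Proposition 4.1.

**Lower bound.** After shrinking $\eta$ if necessary, assume $\sum_lf_l=\Phi\le1$. Define a site $A\in\{0,\dots,L\}$ as follows. With probability $\frac12$, let $A=\ell$. Otherwise draw $A$ independently of $\ell$, with probabilities $f_l$ for $l\ge1$ and $1-\Phi$ for $0$. Then

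$$\mathbb P(A=l)=\frac{w_l+f_l}2,\qquad\mathbb P(\ell=l\mid A=l)\ge\frac{w_l}{w_l+f_l}.$$

For large $K$, take

$$Y=(0,\ KA+\ell/K),\qquad u_l(\gamma,x)=\frac{\eta_l\,\mathbb P(A=l\mid X_\gamma=x)}{\sqrt{\Gamma(w_l+f_l)}}\,(1,0).$$

The instance is regular and satisfies Assumption 5.2.

The drift $v$ depends only on the second coordinate and acts only on the first. Under $Q$, the second coordinate therefore keeps its law. Given its path, the first coordinate of $X_\Gamma/\sqrt\Gamma$ is $\mathcal N(\beta,1)$, where $\beta=\Gamma^{-1/2}\int_0^\Gamma|v|\,d\gamma$. Testing whether this coordinate is positive gives $\mathrm{TV}(p,q)\ge\frac14\mathbb E\min(1,\beta)$.

Let $K\to\infty$. At each $\gamma>0$, the observation identifies the site, while likelihood ratios within a site tend to $1$. On $\{A=l\}$, bounded convergence shows that $\beta$ tends in probability to a constant of size at least

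$$\frac{w_l\eta_l}{(w_l+f_l)^{3/2}}\ge\frac{f_l}{\sqrt2\,(w_l+f_l)}.$$

Here we used $w_l\eta_l\ge f_l\sqrt{\max(w_l,f_l)}$, which follows from the definition of $f_l$. Thus $\liminf_K\mathrm{TV}(p,q)\ge\Phi/(8\sqrt2)$, and $8\sqrt2<12$. ∎

### B.3 Proof of Proposition 5.4

Let $T=\lceil10/w\rceil$, $\rho^2=128\log T$, and $\gamma_k=2^k$ for $1\le k\le T$. Each point $z_k=\rho/\sqrt{\gamma_k}$, $1\le k\le T$, forms its own cluster with share $T^{-16}$. Two more clusters sit at $0$: cluster 1 has share $w$, and cluster 2 has the remaining mass. They can be made disjoint by a sufficiently small displacement, since $T$ is finite and the estimates below have slack.

Every cluster is a point mass, so $\mathcal D=0$ and $Q_0=P$ on the grid. Give expert 1 the error

$$u_1(\gamma_k,x)=\rho\sqrt{\gamma_{k+1}}/\delta_k.$$

Since $\delta_k\ge\gamma_{k+1}/2$, we have $\varepsilon^2\le2T\rho^2\le C\log(1/w)/w$. By (5), $\Psi\le\sqrt{w\varepsilon}\to0$.

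Call a state at step $k$ *central* if $|x|\le\rho\sqrt{\gamma_k}/4$. A pure-noise state fails to be central with probability at most $2T^{-4}$. At a central state, write $s=z_i\sqrt{\gamma_k}$. The likelihood ratio of $z_i$ against $0$ is at most $e^{s\rho/4-s^2/2}\le T^4$, and $s$ times this bound is at most $T^8$. Hence, for $k\ge1$,

$$\mathbb P(Y\ne0\mid x)\le2T^{-11},\qquad a_1\ge w/2,\qquad\sqrt{\delta_k}\,|m|\le2T^{-7}.$$

The same bounds hold directly at $k=0$. It follows that $\mathcal R\le T(T^{-15}+2T^{-4})\to0$.

Now run the perturbed sampler. As long as it selects expert 2, its state is pure noise. The chance of selecting expert 2 at $T$ successive central states is at most $(1-w/2)^T\le e^{-5}$. So with probability at least $1-e^{-5}-o(1)$, the first other expert selected is expert 1, at some step $k$, and

$$x_{k+1}\ge\tfrac34\rho\sqrt{\gamma_{k+1}}.$$

At this state, the posterior odds of $z_{k+1}$ against $0$ are at least $T^{-16}e^{\rho^2/4}=T^{16}$.

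Continue with the exact sampler from this state. Because $a_1$ is a martingale, expert 1 is selected again with probability at most $T^{-15}$. Outside that event, the exact and perturbed continuations agree.

The exact continuation has the law of $x_{k+1}+(\Gamma-\gamma_{k+1})Y$ plus Gaussian noise of variance at most $\Gamma$, with $Y$ drawn from the posterior. If $Y\ne0$, then $Y\ge\rho/\sqrt\Gamma$, and the first two terms sum to at least $\frac34\rho\sqrt\Gamma$.

The event $\{x_T\ge\rho\sqrt\Gamma/2\}$ therefore has $q_u$-probability at least $1-e^{-5}-o(1)$ and $p$-probability $o(1)$. Since $1-e^{-5}>0.99$, the claim follows. ∎
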